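# THE OPTIMAL ERROR OF KERNEL CLUSTERING FOR TWO GAUSSIAN CLASSES WITH NEARLY EQUAL COVARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how well two balanced Gaussian classes with equal means and covariances $C\pm\epsilon\Delta$ can be clustered from the inner products of the data. The dimension $p$ is proportional to the sample size, the matrices $C$, $C^{-1}$ and $\Delta$ are bounded, and $\epsilon\to0$ with $\epsilon\sqrt p$ bounded below. The smallest expected error of any function of the Gram matrix, hence a lower bound for every inner product or distance kernel method, is $Q((\sqrt{\mathcal I}+o(1))\epsilon\sqrt p)$. Here $Q$ is the Gaussian tail and $\mathcal I$ is explicit. An unsupervised polynomial time algorithm comes arbitrarily close to $\mathcal I$. The constant is positive exactly when the spectra of the two covariances differ at first order in $\epsilon$. In that case there is no phase transition even at $\epsilon\asymp p^{-1/2}$, the smallest scale accessible to an oracle. Otherwise no function of the Gram matrix beats chance at that scale.

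***Index Terms***— Kernel clustering, lower bounds, Gaussian mixtures, random matrix theory.

## I. INTRODUCTION

Kernel spectral clustering groups data using a few eigenvectors of a normalized similarity matrix [2]. In large dimensions it typically undergoes a phase transition: the eigenvectors are useless until the class separation exceeds a threshold [3]. Tiomoko Ali, Kammoun and Couillet [1] found an exception for inner product kernels. For two Gaussian classes with equal means and identically distributed, asymptotically free covariances $C_\pm$, a suitable kernel creates an informative isolated eigenvalue however small the positive limit of $\frac1p\operatorname{tr}(C_+-C_-)^2$ is.

This raises the question of how close the covariances may be. Write $C_\pm=C\pm\epsilon\Delta$ with $\Delta$ bounded. The informative term in [1] vanishes as soon as $\epsilon\to0$. Kernels with vanishing derivative at zero [4] and rescaled kernels [5] reach $\operatorname{tr}(C_+-C_-)^2\asymp\sqrt p$, which corresponds to $\epsilon\asymp p^{-1/4}$, where a phase transition returns. An oracle that knows both covariances works down to $\epsilon\asymp p^{-1/2}$ [6]. Distance kernels are known to reach this last scale when the traces of the covariances differ by order $\sqrt p$ [3]. The minimax results for anisotropic mixtures in [7, 8] concern classes with separated means.

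We compute the optimal error of methods based on the Gram matrix over the whole range $p^{-1/2}\lesssim\epsilon\ll1$, for given deterministic $C$ and $\Delta$. The absence of a phase transition persists down to the oracle scale if and only if the two spectra differ at first order. Equal traces are no obstacle. The optimal performance is approached using diagonal entries of resolvents, that is, squared entries of bulk eigenvectors. Part of the information even sits in the trivial Laplacian eigenvector, which is discarded in [1].

Our formula involves the eigenvector overlap kernel of Ledoit and Péché [9]. The main step of the lower bound, Lemma 4, shows that the posterior mean of a score matrix given the Gram matrix is asymptotically a spectral function of the Gram matrix.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $[A,B]=AB-BA$. We write $\mathbf 1$ for the all-ones vector and $P=I_n-\frac1n\mathbf 1\mathbf 1^T$. The standard Gaussian density is $q$, and $Q(y)=\int_y^\infty q$.

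## II. MODEL AND MAIN RESULTS

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Given these labels, let $x_i=x_*+\sqrt p\,w_i\in\mathbb R^p$, where $x_*$ is a common mean and the $w_i\sim\mathcal N(0,p^{-1}C_{\sigma_i})$ are independent, with
$$C_u=C+u\epsilon\Delta,\qquad u\in[-1,1].$$
We abbreviate $C_{\pm1}$ to $C_\pm$.

**Assumption 1** (Growth rate)**.** *As $n\to\infty$, $p/n\to c_0\in(0,\infty)$. Moreover:*

1. *$C$ is positive definite, $\Delta$ is symmetric, and $\|C\|,\|C^{-1}\|,\|\Delta\|=O(1)$.*
2. *$\epsilon\to0$, and $\gamma\triangleq\epsilon\sqrt p$ is bounded below by a positive constant.*
3. *There are a probability measure $\nu$ and a bounded function $h$ such that, for all continuous $\phi$,*
$$\tfrac1p\operatorname{tr}\phi(C)\to\int\phi\,d\nu,\qquad \tfrac1p\operatorname{tr}\Delta\phi(C)\to\int\phi h\,d\nu .$$

Given item 1, item 3 always holds along a subsequence. The matrices $C$ and $\Delta$ need not commute.

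Set $W=[w_1,\dots,w_n]$, $G=W^TW$ and $G^\circ=PGP$. The centered Gram matrix $G^\circ$ is observable and is a function of $G$. It determines the kernel matrices $\{f(G^\circ_{ij})\}$ of [1] and all distance kernel matrices. The risk of a clustering $\hat\sigma\in\{\pm1\}^n$ is
$$\mathcal R(\hat\sigma)=\mathbb E\min_{s=\pm1}\tfrac1n\#\{i:\hat\sigma_i\ne s\sigma_i\}.$$

For $z\in\mathbb C^+$, let $g=g(z)$ be the unique solution in $\mathbb C^+$ of
$$\frac1{c_0g}=-z+\int\frac{t\,\nu(dt)}{1+tg}.\tag{1}$$
By [10, 11], $c_0g$ is the Stieltjes transform of a compactly supported law $\mu$ on $[0,\infty)$, and $g$ extends continuously to $\mathbb R\setminus\{0\}$. The law $\mu$ has mass $(1-c_0)_+$ at zero and density $\frac{c_0}\pi\operatorname{Im}g$ elsewhere. Define $\chi(0)=0$ and, where the density is positive,
$$\chi(x)=\int\frac{h(t)\,\nu(dt)}{t\,|1+tg(x)|^2}.\tag{2}$$
The quantity that governs clustering is
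$$\mathcal I\triangleq\frac{c_0}2\operatorname{Var}_\mu(\chi).$$

**Theorem 1** (Lower bound)**.** *Let Assumption 1 hold. Uniformly over all randomized functions $\hat\sigma$ of $G$, which may depend on $(C,\Delta,\epsilon)$,*
$$\mathcal R(\hat\sigma)\ \ge\ Q\big((\sqrt{\mathcal I}+o(1))\gamma\big).$$
*The same bound holds for the probability of mislabeling one sample given $G$ and the other $n-1$ labels.*

The bound also applies to arbitrary functions of the raw data if both covariances are conjugated by one hidden Haar orthogonal matrix $O$. Indeed, $OW$ can be simulated from $G$.

To approach the bound, fix an integer $J$. Let $\rho_s(x)=1/(x+s)$ and $\boldsymbol\rho=(\rho_1,\dots,\rho_J)^T$.

**Algorithm.**

1. Compute $a_i=\big([(G^\circ+sI_n)^{-1}]_{ii}\big)_{s=1}^J$ and the average $\bar a$ of these vectors.
2. Let $\hat\Sigma$ be the covariance matrix of $\boldsymbol\rho$ under the empirical eigenvalue distribution of $G^\circ$. Put $y_i=\hat\Sigma^{-1/2}(a_i-\bar a)$.
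3. Let $\hat v$ be a dominant unit eigenvector of $\sum_iy_iy_i^T$. Return $\hat\sigma^J_i=\operatorname{sign}(\hat v^Ty_i)$.

Up to affine maps, the $a_i$ are ridge leverage scores [13]. The algorithm uses neither labels nor model parameters.

**Theorem 2** (Attainability)**.** *Let Assumption 1 hold. There are constants $\mathcal I_J\uparrow\mathcal I$ such that, for each fixed $J$,*
$$\mathcal R(\hat\sigma^J)\ \le\ Q\big((\sqrt{\mathcal I_J}-o(1))\gamma\big).$$
*Consequently, the infimum of the risk over all functions of $G^\circ$ is $Q((\sqrt{\mathcal I}+o(1))\gamma)$.*

Revealing the other labels therefore does not improve the constant. The next result says when the constant vanishes.

**Corollary 1** (Dichotomy)**.** *Under Assumption 1, $\mathcal I>0$ if and only if*
$$\lim\frac{\operatorname{tr}C_+^j-\operatorname{tr}C_-^j}{p\epsilon}\neq0\quad\text{for some integer }j\ge1.\tag{3}$$
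*If (3) holds, the optimal risk has a limit below $1/2$ for every constant $\gamma>0$, however small. If (3) fails, it tends to $1/2$ for every constant $\gamma$, however large.*

The scale cannot be lowered: if $\gamma\to0$, the Kullback–Leibler divergence between the classes is $O(\gamma^2)$ and tends to zero. Under (3), the optimal risk at the scale $\epsilon=p^{-1/4}$ of [4, 5] is already $\exp(-(\mathcal I/2+o(1))\sqrt p)$. Moreover, if $\mathcal I\gamma^2\ge(2+\delta)\log n$ for a constant $\delta>0$ and $J$ is large, the algorithm recovers the partition exactly with probability tending to one.

## III. SPECIAL CASE

We now keep $\gamma$ constant, so that the growth conditions of [1] hold. Let $d_i=\sum_jf(G^\circ_{ij})$ and $D=\operatorname{diag}(d_i)$. In [1], the eigenvector $D^{1/2}\mathbf 1$ of the normalized Laplacian is removed as uninformative. Its fluctuations can in fact separate the classes. For distance kernels, this eigenvector is known to detect trace differences [3]. For inner product kernels, it can work with equal traces.

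Let $\tau=\int t\,d\nu$, $\tau_2=\int t^2d\nu$ and
$$\ell(t)=f'(\tau)-f'(0)+\frac{f''(0)}{2c_0}\,t .$$

**Theorem 3** (The trivial eigenvector)**.** *Let Assumption 1 hold with $\gamma$ constant. Let $f$ be $C^3$ near $0$ and $C^1$ near $\tau$, with $f(0)>0$ and $f''(0)\neq0$. Splitting the entries of $D^{1/2}\mathbf 1$ at their median has limiting risk $Q(\gamma\sqrt{\mathcal I_f})$, where*
$$\mathcal I_f=\frac{\left(\int\ell h\,d\nu\right)^2}{2\int t^2\ell(t)^2\nu(dt)+f''(0)^2\tau_2^2/(2c_0)} .$$

As an example, take blocks of size $p/2$ and
$$C=\begin{pmatrix}I&0\\0&3I\end{pmatrix},\qquad \Delta_1=\begin{pmatrix}-I&0\\0&I\end{pmatrix},\qquad \Delta_2=\begin{pmatrix}0&I\\I&0\end{pmatrix}.$$
Both mixtures have $\operatorname{tr}C_+=\operatorname{tr}C_-$. They share the same average covariance and the same value $\operatorname{tr}(C_+-C_-)^2=4\gamma^2$.

For $\Delta_1$, we have $\int h\,d\nu=0$ and $\int th\,d\nu=1$. Every kernel in Theorem 3 then beats chance for every $\gamma>0$. A cubic kernel with $\ell(t)=t-14/5$, together with Theorem 1, gives $\mathcal I\ge5/(18+250c_0)$.

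For $\Delta_2$, the matrices $C_\pm$ are conjugate under $\operatorname{diag}(I,-I)$. By Corollary 1, no function of the Gram matrix asymptotically beats chance, whatever the constant $\gamma$.

## IV. CONCLUDING REMARKS

Clustering without a phase transition extends from $\epsilon\asymp1$ to the oracle scale precisely under condition (3). Covariances with the same spectrum, the analogue of the special case of [1], fall on the impossible side.

When $\mathcal I=0$ and $\gamma\to\infty$, our results say only that the optimal risk is $e^{-o(\gamma^2)}$, and they do not locate the threshold. Distinct means and more than two classes are not treated.

## V. PROOFS

### A. Conventions

The letters $K,c$ denote positive constants. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cn\epsilon}$ for large $n$. We write $X\simeq Y$ if, for every $\delta>0$, $\|X-Y\|\le\delta$ w.o.p.

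Since $n\epsilon\ge c\sqrt n$, union bounds over $n$ such events are allowed. Since $\gamma^2=o(n\epsilon)$, we have $e^{-cn\epsilon}=o(Q(\kappa\gamma))$ for every constant $\kappa$. For $0\le\kappa<\kappa'$, the ratio $Q(\kappa'\gamma)/Q(\kappa\gamma)$ is bounded away from one, and it tends to zero uniformly in $n$ as $\kappa'\to\infty$. Exceptional events and factors $1+o(1)$ can thus be absorbed into the $o(1)$ terms of the theorems.

Lemmas 2 and 4 concern the model $w_i=p^{-1/2}C_{u_i}^{1/2}z_i$. Here $Z=[z_1,\dots,z_n]$ is standard Gaussian, and the deterministic $u_i\in[-1,1]$ take at most three values. For $u\in[-1,1]$, put
$$B=C_u^{-1}\Delta C_u^{-1},\qquad M=W^TBW.$$
All estimates are uniform in $u$ and the $u_i$. For some constant $K_0$, $\|G\|\le K_0$ w.o.p. With $W_0=p^{-1/2}C^{1/2}Z$, we have $\mathbb E\|W-W_0\|\le K\epsilon$.

Let $\mathcal F=\operatorname{span}\{1,\rho_1,\rho_2,\dots\}$. This space is dense in the continuous functions on any compact subset of $[0,\infty)$, and hence in $L^2(\mu)$. Indeed, the Stieltjes transform of an annihilating signed measure is analytic at infinity and has zeros accumulating there.

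For $s\ge1$, the resolvents $R_s=(G+sI)^{-1}$ and $\tilde R_s=(WW^T+sI)^{-1}$ are 1-Lipschitz in $W$, in both the operator and Frobenius norms. This follows by differentiation from $\|WR_s\|\le1/2$. So for $\phi\in\mathcal F$, the map $Z\mapsto\phi(G)$ is $K/\sqrt n$-Lipschitz in Frobenius norm. We use Gaussian concentration: an $L$-Lipschitz function of $Z$ has variance at most $L^2$, and deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2L^2}$.

Finally, we use two standard facts, from [10] and [12, Prop. 5]. The eigenvalue distribution of $W_0^TW_0$ converges to $\mu$. For bounded deterministic $A$,
$$\tfrac1p\,\mathbb E\operatorname{tr}A\big[s\tilde R_s-(I+g(-s)C)^{-1}\big]\to0.\tag{4}$$
Both statements pass from $W_0$ to $W$ by the Lipschitz property.

### B. The function $\chi$

**Lemma 1.** *We have $|\chi(x)|\le Kx$ $\mu$-almost everywhere. For $z\in\mathbb C^+\cup(-\infty,0)$,*
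$$\int\frac{\chi\,d\mu}{x-z}=c_0g\int\frac{h\,d\nu}{t(1+tg)},\qquad \int\frac{\chi-\int\chi\,d\mu}{x-z}\,d\mu=-c_0g^2\int\frac{h\,d\nu}{1+tg}.\tag{5}$$
*For fixed $(\nu,h)$, $\mathcal I$ is continuous in $c_0$.*

*Proof.* For $t>0$, the function $c_0g/(1+tg)$ maps $\mathbb C^+$ to itself and is asymptotic to $-1/z$ at infinity. It is therefore the Stieltjes transform of a probability measure $\mu_t$. By (1),
$$\int \frac{t\,c_0g}{1+tg}\,d\nu=1+zc_0g,$$
which means that $\int t\mu_t\,\nu(dt)=x\mu(dx)$.

Hence the signed measure $\int\frac{h(t)}t\mu_t\,\nu(dt)$ has a density with respect to $\mu$, bounded by $\|h/t^2\|_\infty x$. Since $\operatorname{Im}\frac g{1+tg}=\frac{\operatorname{Im}g}{|1+tg|^2}$, Stieltjes inversion identifies this density as (2). This proves the first identity and shows that $\int\chi\,d\mu=\int h/t\,d\nu$. The second identity follows by subtraction.

Now let $c\to c_0$, and fix $x>0$ with $\operatorname{Im}g_{c_0}(x)>0$. By Hurwitz's theorem, for $(c,z)$ near $(c_0,x)$, equation (1) has a root near $g_{c_0}(x)$. For $z\in\mathbb C^+$, uniqueness forces this root to be $g_c(z)$. Letting $z\to x$ gives $g_c(x)\to g_{c_0}(x)$.

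So the densities and the functions $\chi$ converge wherever the limiting density is positive. The densities have total mass $\min(c,1)$, so they converge in $L^1$ by Scheffé's argument. The functions $\chi$ are uniformly bounded and vanish at zero, so their first two moments converge. ∎

*Proof of Corollary 1.* By (5), $\mathcal I=0$ if and only if $\int h(1+tg)^{-1}d\nu$ vanishes on the open set $g(\mathbb C^+)$. By uniqueness of Stieltjes transforms, this means $h\nu=0$. The limit in (3) equals $2j\int t^{j-1}h\,d\nu$, and all these moments vanish exactly when $h\nu=0$. The remaining claims follow from Theorem 2. ∎

### C. Traces and diagonal entries

Let $S\subset\{1,\dots,n\}$ be deterministic, of size $r\ge cn$. Write $A_{[S]}$ for the traceless part of the principal submatrix of $A$ indexed by $S$.

**Lemma 2.** *(i) If $\phi$ is bounded on $[0,\infty)$ and has finitely many discontinuities, none at $0$, then*
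$$\tfrac1n\operatorname{tr}\phi(G)\simeq\int\phi\,d\mu,\qquad\tfrac1n\operatorname{tr}M\phi(G)\simeq\int\phi\chi\,d\mu.$$
*(ii) If $\phi\in\mathcal F$, then $\frac n{r^2}\|\phi(G)_{[S]}\|_F^2\simeq\operatorname{Var}_\mu(\phi)$.*

*Proof.* (i) We have $\operatorname{tr}MR_s=\operatorname{tr}B(I-s\tilde R_s)$. For $\phi=\rho_s$, both normalized traces are thus $K/n$-Lipschitz in $Z$. Their means have the stated limits by (4) and (5).

The $\rho_s$ alone span a dense space, by the argument given for $\mathcal F$. The general case follows by approximation, because $|\operatorname{tr}M\phi(G)|\le\|B\|\|G\|\operatorname{tr}|\phi|(G)$ and $\mu$ has no nonzero atom.

(ii) The variable $n^{-1/2}\|\phi(G)_{[S]}\|_F$ is bounded and $K/n$-Lipschitz. It suffices to compute its mean square with $W_0$ in place of $W$.

The law of $\phi(W_0^TW_0)$ is invariant under conjugation by $O(n)$, which acts irreducibly on traceless symmetric matrices. The traceless part of this matrix is therefore isotropic, and its mean square norm is $n(\operatorname{Var}_\mu\phi+o(1))$. The map $A\mapsto A_{[S]}$ is an orthogonal projection that keeps a fraction $\frac{(r-1)(r+2)}{(n-1)(n+2)}$ of the dimensions. ∎

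**Lemma 3.** *Let $A$ be a random traceless symmetric $r\times r$ matrix whose law is invariant under orthogonal conjugation. Suppose $\|A\|\le K$ and $\|A\|_F^2\le vr$ for constants $K,v>0$. Let $\xi=\sqrt{r/(2v)}\,A_{11}$ and $y=o(\sqrt r)$. Then, as $r\to\infty$:*

*(a) If $\varphi\in[0,1]$ is any random variable with $\mathbb E\varphi=Q(y)$, then $|\mathbb E\varphi\xi|\le(1+o(1))q(y)$.*

*(b) If $\liminf y>0$, then $\mathbb P(\xi\ge y)\le Q((1-o(1))y)$.*

*Proof.* Let $\zeta\sim\mathcal N(0,I_r)$ be independent of $A$, and let $e=\zeta/\|\zeta\|$. Then $\xi$ has the law of $\sqrt{r/(2v)}\,e^TAe=\mathbb E[\xi'\mid A,e]$, where $\xi'=\zeta^TA\zeta/\sqrt{2vr}$. Put $\Theta=\|A\|_F^2/(vr)\le1$. For $\lambda=o(\sqrt r)$, diagonalizing $A$ gives
$$\log\mathbb E[e^{\lambda\xi'}\mid A]=\Theta\lambda^2/2+O(|\lambda|^3/\sqrt r).$$
By Jensen's inequality, $\log\mathbb Ee^{\lambda\xi}\le(1+o(1))\lambda^2/2$. Since $\|\zeta\|^2/r\to1$, every weak limit of $\xi$ is a mixture of centered Gaussians with variances at most one. Passing to subsequences, we may assume that $y$ has a limit.

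If the limit is finite, (b) follows at once. For (a), uniform integrability and convexity give
$$\mathbb E\varphi\xi\le\mathbb E(\xi-y)_++yQ(y)\le q(y)+o(1).$$

If $y\to+\infty$, (b) is Chernoff's bound. For (a), Jensen's inequality gives
$$\mathbb E\varphi\xi\le\frac{Q(y)}y\log\frac{\mathbb Ee^{y\xi}}{Q(y)}\le(1+o(1))\,yQ(y)\le(1+o(1))\,q(y).$$

These bounds also apply to $-\xi$. If $y\to-\infty$, replace $\varphi$ by $1-\varphi$ and use $\mathbb E\xi=0$. ∎

### D. The posterior mean

**Lemma 4.** *Let $\bar M=\mathbb E[M\mid G]$. Then $\frac n{r^2}\|\bar M_{[S]}\|_F^2\simeq\operatorname{Var}_\mu(\chi)$.*

*Proof.* **Step 1: the posterior.** Condition on $G$ with $\|G\|\le K_0$. Expectations in Steps 1 to 3 are conditional on $G$.

Write $G=V\Lambda V^T$, where $\Lambda=\operatorname{diag}(\lambda_a)$ contains the $k=\min(p,n)$ positive eigenvalues. Then $W=U\Lambda^{1/2}V^T$ with $U^TU=I_k$. If $W$ were standard Gaussian, $U$ would be uniform given $G$. In our model, $U$ therefore has density proportional to $e^{-H}$ with respect to the uniform law, where
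$$H=\frac p2\sum_iw_i^TC_{u_i}^{-1}w_i=\frac p2\operatorname{tr}\Gamma\Lambda+\frac p2\sum_{u'}\operatorname{tr}\Gamma_{u'}F_{u'}.$$
The last sum runs over the values $u'$ taken by the $u_i$, and
$$\Gamma=U^TC^{-1}U,\quad \Gamma_{u'}=U^T(C_{u'}^{-1}-C^{-1})U,\quad F_{u'}=\Lambda^{1/2}V^T\operatorname{diag}(1_{u_i=u'})V\Lambda^{1/2}.$$
Set $\tilde B=U^TBU$ and $\bar B=\mathbb E\tilde B$, so that $\bar M=V\Lambda^{1/2}\bar B\Lambda^{1/2}V^T$.

Let $X_{ab}=e_ae_b^T-e_be_a^T$, and let $\partial_{ab}$ be the derivative along the flow $U\mapsto Ue^{\theta X_{ab}}$. Then $\partial_{ab}\tilde B=[\tilde B,X_{ab}]$, and likewise for $\Gamma$ and $\Gamma_{u'}$. For symmetric $F,F'$, we have $\operatorname{tr}([F,X_{ab}]F')=2[F,F']_{ab}$. Hence
$$\partial_{ab}H=p(\lambda_b-\lambda_a)\Gamma_{ab}+pN_{ab},\qquad N=\sum_{u'}[\Gamma_{u'},F_{u'}],\qquad\|N\|_F\le K\epsilon\sqrt n.$$
The flow preserves the uniform law. Integration by parts gives
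$$[\bar B,X_{ab}]=\mathbb E[\tilde B\,\partial_{ab}H].\tag{6}$$

**Step 2: rotations between close eigenvalues.** For $0<\eta\le1$, let $I_l=[l\eta,(l+1)\eta)$. Write $a\sim b$ if $a<b$ and $\lambda_a,\lambda_b$ lie in the same $I_l$. Put
$$\mathcal D=\sum_{a\sim b}\|[\bar B,X_{ab}]\|_F^2,\qquad\omega_\eta=\frac1n\,\mathbb E\sum_{|\lambda_a-\lambda_b|\le\eta}\frac{(\lambda_a-\lambda_b)^2}{\eta^2}\Gamma_{ab}^2 .$$
By (6), the Cauchy–Schwarz inequality and $\|[\bar B,\tilde B]\|_F\le K\sqrt n$,
$$\mathcal D=2\,\mathbb E\sum_{a\sim b}[\bar B,\tilde B]_{ab}\,\partial_{ab}H\le Kn^2(\eta\sqrt{\omega_\eta}+\epsilon).\tag{7}$$

For each nonempty block, let $\Pi_l=1_{I_l}(\Lambda)$, $n_l=\operatorname{tr}\Pi_l$ and $m_l=\operatorname{tr}(\Pi_l\bar B)/n_l$. Summing over the pairs in this block,
$$\sum X_{ab}^2=-(n_l-1)\Pi_l,\qquad\sum X_{ab}\bar BX_{ab}=\Pi_l\bar B\Pi_l-n_lm_l\Pi_l .$$
The contribution of the block to $\mathcal D$ is therefore
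$$2(n_l-1)\|\Pi_l\bar B(I-\Pi_l)\|_F^2+2n_l\|\Pi_l\bar B\Pi_l-m_l\Pi_l\|_F^2\ \ge\ 2(n_l-1)\|\Pi_l(\bar B-m_lI)\|_F^2 .$$

Fix $\alpha>0$. For blocks with $n_l-1\ge\alpha\eta n$, we use (7). There are at most $K/\eta$ other blocks, and each satisfies $\|\Pi_l(\bar B-m_lI)\|_F^2\le Kn_l$. Thus
$$\frac1n\Big\|\bar B-\sum_lm_l\Pi_l\Big\|_F^2\le K\Big(\frac{\sqrt{\omega_\eta}+\epsilon/\eta}\alpha+\alpha+\frac1{\eta n}\Big).\tag{8}$$

**Step 3: choice of scale.** For every $x$, we have $\sum_j4^jx^21_{|x|\le2^{-j}}\le4/3$. Hence
$$\sum_j\omega_{2^{-j}}\le\tfrac4{3n}\mathbb E\|\Gamma\|_F^2\le K.$$
Fix an integer $L$. Some $\eta\in\{2^{-L},\dots,2^{-2L}\}$, depending on $G$, satisfies $\omega_\eta\le K/L$.

Take $\alpha=L^{-1/4}$ in (8), and note that $\|G-\sum_ll\eta1_{I_l}(G)\|\le\eta$. It follows that the squared Frobenius distance from $\bar M$ to the span of the matrices $1_{I_l}(G)$ is at most $n(KL^{-1/4}+o(1))$. By Pythagoras' theorem,
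$$\frac1n\|\bar M\|_F^2\le\sum_l\frac{\big(\frac1n\operatorname{tr}\bar M1_{I_l}(G)\big)^2}{\frac1n\operatorname{tr}1_{I_l}(G)}+KL^{-1/4}+o(1).\tag{9}$$
Empty intervals are omitted, $K$ does not depend on $L$, and the $o(1)$ is deterministic.

**Step 4: the limit.** The traces in Lemma 2(i) are bounded on the $G$-measurable event $\|G\|\le K_0$. By Markov's inequality for conditional probabilities, Lemma 2(i) remains true with $\bar M$ in place of $M$.

For each of the finitely many values of $\eta$, the sum in (9) is therefore
$$\simeq\sum_{l:\,\mu(I_l)>0}\frac{(\int_{I_l}\chi\,d\mu)^2}{\mu(I_l)}\le\int\chi^2d\mu .$$
Here each term with $\mu(I_l)=0$ is at most $\frac Kn\operatorname{tr}1_{I_l}(G)\simeq0$. Since $L$ is arbitrary, $\frac1n\|\bar M\|_F^2\le\int\chi^2d\mu+\delta$ w.o.p., for every $\delta>0$.

Expanding the square and using Lemma 2(i), we obtain for $\phi\in\mathcal F$
$$\tfrac1n\|\bar M-\phi(G)\|_F^2\le\int(\chi-\phi)^2d\mu+2\delta\quad\text{w.o.p.}$$
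The right side can be made arbitrarily small. Since $r\ge cn$, Lemma 2(ii) and the triangle inequality finish the proof. ∎

### E. Proof of Theorem 1

We reduce clustering to testing one label, as is customary (see, e.g., [14]). For the test, we bound the derivative of the Gaussian quantile of the power function, a device familiar from Gaussian isoperimetry [15].

**Testing one label.** Fix constants $\kappa>\kappa_1>\sqrt{\mathcal I}$ and the labels $\sigma_2,\dots,\sigma_n$. Let $\varphi(G)\in[0,1]$ be the probability of deciding $\sigma_1=+1$. Let $\beta(u)$ be its expectation when $w_1\sim\mathcal N(0,C_u/p)$.

If $\varphi$ is almost surely $0$ or almost surely $1$, the error is $1/2$. Otherwise write $\beta(u)=Q(y(u))$. Differentiating the Gaussian density gives
$$\beta'(u)=\frac{p\epsilon}2\,\mathbb E\big[\varphi\,(M_{11}-\mathbb EM_{11})\big].$$

For this value of $u$, append $r-1$ independent columns with the same law as $w_1$, where $r=\lfloor\delta n\rfloor$. Let $S$ index $w_1$ and the new columns. Let $G'$, $M'$ and $\bar M'=\mathbb E[M'\mid G']$ refer to the enlarged sample. The new columns are independent of $\varphi$, and $\varphi$ is a function of $G'$. Therefore
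$$\Big(1-\frac1r\Big)\beta'(u)=\frac{p\epsilon}2\,\mathbb E\big[\varphi\,(M'_{[S]})_{11}\big]=\frac{p\epsilon}2\,\mathbb E\big[\varphi\,(\bar M'_{[S]})_{11}\big].\tag{10}$$

The columns in $S$ are i.i.d. centered Gaussian vectors. The joint law of $(M',G')$ is thus invariant under conjugation by orthogonal matrices acting on $S$, and so is the law of $\bar M'_{[S]}$.

The enlarged sample has limiting ratio $c_0/(1+\delta)$. Let $\mathcal I'$ be the corresponding constant. By Lemma 1, we can fix $\delta$ so that $\mathcal I'<\kappa_1^2$. Lemma 4 gives $\frac p{2r^2}\|\bar M'_{[S]}\|_F^2\simeq\mathcal I'$. Hence, w.o.p.,
$$\|\bar M'_{[S]}\|\le K,\qquad\|\bar M'_{[S]}\|_F^2\le vr,\qquad v=2\kappa_1^2\delta/c_0 .$$
Let $A$ equal $\bar M'_{[S]}$ on this invariant event, and zero otherwise. By the Cauchy–Schwarz inequality, replacing $\bar M'_{[S]}$ by $A$ changes (10) by at most $e^{-cn\epsilon}$.

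Put $Y=\gamma\epsilon^{-1/4}$, so that $\gamma=o(Y)$ and $Y^2=o(n\epsilon)$. Whenever $|y(u)|\le Y$, Lemma 3(a) gives, for large $n$,
$$|\beta'(u)|\le(1+o(1))\kappa_1\gamma\,q(y(u))+2e^{-cn\epsilon}\le\kappa\gamma\,q(y(u)).$$
This holds uniformly in $u$, $\varphi$ and the labels, since the lemmas apply to arbitrary sequences. The truncation $\tilde y$ of $y$ to $[-Y,Y]$ is thus $\kappa\gamma$-Lipschitz on $[-1,1]$.

For $x>0$, we have $Q(a)+Q(b)\ge2Q(x)$ whenever $a+b\le2x$. The error probability of the test therefore satisfies
$$\tfrac12\big[Q(y(-1))+Q(-y(1))\big]\ge Q(\kappa\gamma)-Q(Y)=(1-o(1))Q(\kappa\gamma).$$
As $\kappa>\sqrt{\mathcal I}$ is arbitrary, this proves the second statement of the theorem.

**From testing to clustering.** Let $T=\sum_j\hat\sigma_j\sigma_j$, so that the loss is $\frac12(1-|T|/n)$. Take an independent $\theta$, uniform on $[-\sqrt n,\sqrt n]$, and set
$$\tilde\sigma_i=\hat\sigma_i\operatorname{sign}\Big(\theta+\sum_{j\ne i}\hat\sigma_j\sigma_j\Big).$$
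This is a test of $\sigma_i$ based on $G$ and the other labels.

If $|T|>\sqrt n+1$, the error fraction of $\tilde\sigma$ equals the loss. Otherwise the loss is at least $\frac12-O(n^{-1/2})$. In that case all $n$ signs agree except with conditional probability at most $n^{-1/2}$, so the conditional mean error fraction is at most $\frac12+O(n^{-1/2})$. Hence
$$\tfrac1n\sum_i\mathbb P(\tilde\sigma_i\ne\sigma_i)\le(1+O(n^{-1/2}))\,\mathcal R(\hat\sigma),$$
and the first statement follows. ∎

### F. Proof of Theorem 2

The matrix $\Sigma=\operatorname{Cov}_\mu(\boldsymbol\rho)$ is invertible because $\mu$ has infinite support. Let
$$b=\Sigma^{-1/2}\operatorname{Cov}_\mu(\boldsymbol\rho,\chi),\qquad\mathcal I_J=\tfrac{c_0}2\|b\|^2.$$
Then $\|b\|$ is the $L^2(\mu)$ norm of the projection of $\chi$ on the span of the centered $\rho_1,\dots,\rho_J$. Density of $\mathcal F$ gives $\mathcal I_J\uparrow\mathcal I$.

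Since the risk never exceeds $1/2$, we may assume $b\ne0$. We condition on labels with $|\sum_i\sigma_i|\le n\sqrt\epsilon$, which holds w.o.p.

**Centering.** Let $a_i^0=([R_s]_{ii})_{s\le J}$. Block inversion gives
$$(G^\circ+sI)^{-1}=R_s-\frac{R_s\mathbf 1\mathbf 1^TR_s}{\mathbf 1^TR_s\mathbf 1}+\frac{\mathbf 1\mathbf 1^T}{sn}.$$
W.o.p., $\mathbf 1^TR_s\mathbf 1\ge cn$. The variable $(R_s\mathbf 1)_i/\sqrt n$ is $K/\sqrt n$-Lipschitz in $Z$. Its mean is $O(n^{-1/2})$, by the symmetries $w_j\mapsto-w_j$. For every $\delta>0$, its absolute value is thus at most $\delta\sqrt\epsilon$ w.o.p. Hence $\max_i\|a_i-a_i^0\|/\epsilon\simeq0$. Also $\hat\Sigma\simeq\Sigma$, by Lemma 2(i) and interlacing.

**Means.** We have $[R_s]_{ii}=1/(s(1+w_i^T\tilde R_s^{(i)}w_i))$, where $\tilde R_s^{(i)}$ omits column $i$. The quadratic form is nonnegative and has variance $O(1/n)$. Its mean is $\alpha_0+\sigma_i\epsilon\alpha_1+O(1/n)$, where
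$$\alpha_0=\tfrac1p\mathbb E\operatorname{tr}C\tilde R_s,\qquad\alpha_1=\tfrac1p\mathbb E\operatorname{tr}\Delta\tilde R_s.$$
Taylor's formula gives
$$\mathbb E[R_s]_{ii}=\frac1{s(1+\alpha_0)}-\sigma_i\epsilon\,\frac{\alpha_1}{s(1+\alpha_0)^2}+O(\epsilon^2+1/n).$$
By (1), (4) and (5), with $g=g(-s)$, the coefficient of $\sigma_i\epsilon$ tends to
$$-c_0^2g^2\int\frac{h\,d\nu}{1+tg}=c_0\operatorname{Cov}_\mu(\rho_s,\chi).$$

Let $\zeta_i$ be $a_i^0$ minus its average over the class of $i$. The two class averages are $K/n$-Lipschitz, so their fluctuations divided by $\epsilon$ are $\simeq0$. Consequently
$$a_i-\bar a=\sigma_i\epsilon c_0\Sigma^{1/2}b+\zeta_i+\epsilon\vartheta_i,\qquad\max_i\|\vartheta_i\|\simeq0.\tag{11}$$

**Fluctuations.** Fix $v\in\mathbb R^J\setminus\{0\}$ and let $\phi=v^T\boldsymbol\rho$. If $S$ is the class of $i$, then $v^T\zeta_i=(\phi(G)_{[S]})_{ii}$, and the law of $\phi(G)_{[S]}$ is invariant under orthogonal conjugation. We apply Lemma 3(b) after truncating to the event supplied by Lemma 2(ii). For each constant $x>0$, this gives
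$$\mathbb P(v^T\zeta_i\ge\epsilon x)\le Q\Big(\frac{(1-o(1))\,\gamma x}{\sqrt{2c_0\,v^T\Sigma v}}\Big).\tag{12}$$

Isotropy also gives
$$\mathbb E\sum_{i\in S}(v^T\zeta_i)^2=\frac2{|S|+2}\,\mathbb E\|\phi(G)_{[S]}\|_F^2\to v^T\Sigma v.$$
The variable $(\sum_i(v^T\zeta_i)^2)^{1/2}$ is $K/\sqrt n$-Lipschitz. Summing over both classes and polarizing, we get $\sum_i\zeta_i\zeta_i^T\simeq2\Sigma$.

**The direction.** Since $\sum_i\sigma_i\zeta_i=0$ and $n\epsilon^2$ is bounded below, (11) yields
$$\frac1{n\epsilon^2}\sum_iy_iy_i^T\simeq c_0^2bb^T+\frac2{n\epsilon^2}I_J .$$
The right side has the fixed spectral gap $c_0^2\|b\|^2$. With a suitable choice of sign,
$$\hat\Sigma^{-1/2}\hat v\simeq v_0\triangleq\Sigma^{-1/2}b/\|b\|,\qquad v_0^T\Sigma v_0=1.$$

**The error.** For every $\delta>0$, w.o.p. and for all $i$,
$$\sigma_i\hat v^Ty_i\ge\epsilon(c_0\|b\|-\delta)+\sigma_iv_0^T\zeta_i-\delta^2\|\zeta_i\|.$$
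An error at $i$ then requires either $-\sigma_iv_0^T\zeta_i\ge\epsilon(c_0\|b\|-2\delta)$ or $\|\zeta_i\|\ge\epsilon/\delta$. By (12), for small $\delta$ and large $n$, these events have total probability at most
$$Q\big((\sqrt{\mathcal I_J}-K\delta)\gamma\big)+2J\,Q(c\gamma/\delta),$$
with $K,c$ independent of $\delta$. Letting $\delta\to0$ proves the bound. Letting $J\to\infty$ and using Theorem 1 proves the last statement. ∎

### G. Proof of Theorem 3

Gaussian tail bounds give
$$\max_{i\ne j}|G_{ij}|=O_P(\sqrt{\log n/n}),\qquad\max_{i,j}|G^\circ_{ij}-G_{ij}|=O_P(\log n/n).$$
Fix $i$. Sign symmetry gives $\mathbb E(G^k\mathbf 1)_i^2=\mathbb E(G^{2k})_{ii}=O(1)$. Expanding $P$ then shows that $((G^\circ)^k)_{ii}=(G^k)_{ii}+O_P(1/n)$ for $k=1,2$. Sign symmetry also gives $\sum_{j\ne i}G_{ij}^3=O_P(1/n)$, while $\sum_{j\neq i}|G_{ij}|^3=O_P(n^{-1/2})$.

Expand $f$ to third order at $0$ in the off-diagonal terms, and to first order at $\frac1p\operatorname{tr}C$ in the diagonal term. Since $\sum_jG^\circ_{ij}=0$,
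$$d_i=\text{const}_n+(f'(\tau)-f'(0))\|w_i\|^2+\frac{f''(0)}2\sum_{j\ne i}G_{ij}^2+o_P(n^{-1/2}).$$

Given $w_1,w_2$, the pairs $(G_{1j}^2,G_{2j}^2)$, $j\ge3$, are i.i.d. Their means are $w_i^TCw_i/p$, $i=1,2$, and their covariance is $p^{-2}(2\tau_2^2I_2+o_P(1))$. We apply Lyapunov's central limit theorem conditionally to these pairs, and then to the independent Gaussian quadratic forms $w_i^T\ell(C)w_i$.

It follows that, for a deterministic sequence $d_n^*$ and given $\sigma_1,\sigma_2$, the variables $\sqrt p\,(d_i-d_n^*)$, $i=1,2$, converge jointly to independent Gaussians. Their means are $\sigma_i\gamma\int\ell h\,d\nu$, and their common variance is the denominator of $\mathcal I_f$.

By exchangeability, the empirical law of $(\sigma_i,\sqrt p\,(d_i-d_n^*))$ converges in probability to the corresponding symmetric mixture. The empirical median of the second coordinate therefore tends to zero, and the loss converges in probability to $Q(\gamma\sqrt{\mathcal I_f})$. The loss is bounded, so the risk has the same limit. Finally, all $d_i$ are positive with probability tending to one, and the entries $\sqrt{d_i}$ give the same split. ∎
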